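# Exact Sampling Exponents for Flow Matching with Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Yin, Cao, Fan and Liu (2026) state a Wasserstein rate of $n^{-1/(2(d+2))}$, up to logarithms, for flow matching with a two-layer ReLU network trained by gradient descent, and ask whether it can be improved. We determine the exact worst-case exponent under the kernel compatibility condition on which their rate rests. For linear paths in dimension $d\ge2$ it is $\frac12+\frac1{2(d+1)}$, so the exponent suffers no curse of dimensionality. The algorithm is nevertheless suboptimal, since the minimax exponent is $\frac12+\frac1d$. We find the exponent when each training pair is used at $k$ interpolation times, and show that it becomes minimax at $k=n^{1/d}$. The main tool is a sharp stability theorem for flows of bounded neural tangent kernel norm, which needs no Lipschitz bound.

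## 1 Introduction

Flow matching [1, 2] learns a velocity field by regression along paths that join source points to data points. It then generates samples by integrating this field.

He et al. [3] analyze the procedure for a wide two-layer ReLU network whose inputs are the state, the time and the source point. Their velocity error is of order $n^{-1/2}$, but their sampling error is of order $n^{-1/(2(d+2))}$. The loss comes from converting an average error into a uniform one. They leave open both a better sampling rate and hard-instance lower bounds.

Both rates use the boundedness of the complexity $V^\top(H^{(\infty)})^{-1}V$, where $V$ stacks the labels and $H^{(\infty)}$ is the neural tangent kernel (NTK) Gram matrix. This *compatibility* is stated without proof in [3]. It is a real restriction (Lemma 3.1), so we make it an explicit assumption and ask three questions.

1. *How much can the learned flow amplify an average velocity error?*
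2. *What is the true sampling rate of gradient descent?*
3. *Can another procedure do better with the same pairs?*

**Contributions.**

1. A field of bounded NTK norm amplifies an on-path error $\epsilon$ by at most $\exp(O(\sqrt{\log(1/\epsilon)}))$, and this order is attained.
2. With $n$ pairs and $k$ times per pair, the sampling error of gradient descent is at most $h^{d/2+1}n^{o(1)}$, where
$$h:=\max\{(nk)^{-1/(d+1)},\ n^{-1/d}\}.\tag{1}$$
The algorithm of [3] is the case $k=1$.
3. Hard instances show that $h^{d/2+1}$ is correct for every $k$, up to a factor $n^{o(1)}$. They apply to the bias-free network of [3] as well as to a network with biases.
4. No estimator has a better exponent than $\frac12+\frac1d$.

**Organization.** Section 2 discusses earlier work, Section 3 states the results, and Section 4 lists their limitations. The proofs are in Appendices A–E.

## 2 Related Works

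**Guarantees for flow matching.** The standard route from velocity error to Wasserstein error is Grönwall's inequality under a Lipschitz assumption [2, 4]. Zhou [5] shows that small on-path error alone does not guarantee Wasserstein convergence of discretized samplers. Fukumizu et al. [6] obtain nearly minimax rates without analyzing optimization.

Anand, Wang and Soljačić [7] obtain the rate $n^{-1/d}$ for gradient-trained deep networks with independent couplings and $d>4$. They also give failure examples in which $d$ is proportional to $n$. We work with the paired, source-conditioned model of [3], and our upper and lower exponents match in each fixed dimension. Conditioning on the source appears earlier in bridge matching [8].

**Overparameterized networks and critical regularity.** The reduction of training to kernel interpolation is standard [9, 10, 11, 12], and the complexity above is due to Arora et al. [11]. Bietti and Mairal [13] show that the ReLU NTK feature map is $\frac12$-Hölder and not Lipschitz. Bounded complexity therefore does not permit the usual Grönwall argument.

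Our substitute is a dimension-free, time-averaged counterpart of the Brezis–Wainger inequality [14], which Zuazua [15] used to prove uniqueness of flows. Its sharpness example is a Moser-type function [16]. We also borrow the Radon representation of shallow networks [17], Bakhvalov's idea of approximating with half the sample and averaging the remainder with the other half [18], and the classical algebraic construction of badly approximable linear forms.

## 3 Major Results

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the Hilbert norms defined below. The first coordinate of $x$ is $x^{(1)}$. Throughout, $d\ge2$, $n\ge3$ and $B,R\ge1$. Constants $c,C>0$ are absolute unless stated otherwise. The symbol $\mathsf L$ denotes a factor at most $(CBR\log n)^C$. All of these may change between lines.

### 3.1 Preliminaries, Definitions, and Assumptions

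#### 3.1.1 Problem Setup

**Flow Matching.** Let $\pi$ be a coupling of a source $P_0$ and a target $P_1$ on $\mathbb R^d$. For $(x_0,x_1)\sim\pi$, put
$$x_\tau=(1-\tau)x_0+\tau x_1,\qquad z_\tau=(x_\tau,\tau,x_0,b)\in\mathbb R^D,\qquad \rho=|(x_0,b)|,$$
where $D=2d+2$. The choice $b=0$ gives the network of [3], and $b=1$ adds biases. The theorems hold for both.

Draw $n$ independent pairs and $k$ independent uniform times for each. This gives $N=nk$ inputs $z_i$, each labelled by the displacement $v_i=x_1-x_0$ of its pair. The network is
$$f_\theta(z)=m^{-1/2}\sum_{r=1}^m a_r\,\sigma(w_r\cdot z),\qquad \sigma(s)=\max(s,0).$$
It is initialized with independent $a_r\sim N(0,I_d)$ and $w_r\sim N(0,\kappa^2I_D)$. Both layers are trained by gradient descent with step $\eta$ on $N^{-1}\sum_i|f_\theta(z_i)-v_i|^2$. To generate a sample, draw a fresh $x_0\sim P_0$ and solve $d\hat x_\tau/d\tau=f_\theta(\hat x_\tau,\tau,x_0,b)$ from $\hat x_0=x_0$.

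**Neural Tangent Kernel.** For $w\sim N(0,I_D)$, define $\phi(z)\in L^2(w;\mathbb R^D)$ and the kernel $K$ by
$$\phi(z)(w)=z\,\mathbf 1\{w\cdot z>0\},\qquad K(z,z')=\langle\phi(z),\phi(z')\rangle .$$
The Hilbert space $\mathcal H^q$ consists of the $\mathbb R^q$-valued functions $f(z)=\mathbb E_w[\Theta(w)\phi(z)(w)]$, with $\|f\|^2=\min_\Theta\mathbb E|\Theta|^2$. We identify $f$ with the minimizing matrix-valued $\Theta$. The gates at $z$ and $z'$ differ with probability $\angle(z,z')/\pi\le|z-z'|/|z|$. Hence
$$|f(z)|\le\|f\|\,|z|/\sqrt2,\qquad \|\phi(z)-\phi(z')\|^2\le2|z-z'|\,(|z|+|z-z'|).\tag{2}$$

Let $H=(K(z_i,z_j))_{i,j}$. Its least eigenvalue $\lambda_0$ is positive if no two inputs are parallel [10, Theorem 3.1]. This holds almost surely, because the ratios $\tau/\rho$ are positive and distinct. Let $\hat f\in\mathcal H^d$ be the minimum-norm interpolant, so that
$$\|\hat f\|^2=V^\top(H\otimes I_d)^{-1}V.$$

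The matrix $H^{(\infty)}$ of [3] also includes the output layer. It lies between $H\otimes I_d$ and $(1+\kappa^2D)H\otimes I_d$, since $\sigma(w\cdot z)=w\cdot\phi(z)(w)$ and $|w|$ is independent of the gates. The two complexities are thus equivalent for small $\kappa$.

#### 3.1.2 Assumptions

**Assumption 1 (Compatibility).** Some $f^*\in\mathcal H^d$ with $\|f^*\|\le B$ satisfies $f^*(z_\tau)=x_1-x_0$ for all $(x_0,x_1)\in\operatorname{supp}\pi$ and $\tau\in[0,1]$.

**Assumption 2 (Source).** $1\le\rho\le R$ on $\operatorname{supp}P_0$.

Let $\mathcal C(B,R)$ be the class of such couplings. The bound $\rho\ge1$ is automatic when $b=1$. Assumption 1 is equivalent to boundedness of the complexity.

**Lemma 3.1.** *Assumption 1 implies $\|\hat f\|\le B$ almost surely. Conversely, if $k=1$ and $\mathbb P(\|\hat f\|\le B)$ does not tend to zero as $n\to\infty$, then Assumption 1 holds.*

**Remark 1.** Taking $\tau=0$ shows that a compatible coupling is deterministic: $x_1=x_0+f^*(x_0,0,x_0,b)$. The noisy coupling in the experiments of [3] is therefore not compatible. In the other direction, when $b=1$, every smooth map applied to a bounded source gives a compatible coupling for some $B$, by Lemma B.2.

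**Definition 1.** Given $x_0$, the *defect* of a continuous path $y:[0,1]\to\mathbb R^d$ for a field $f$ is
$$\operatorname{def}_f(y)=\sup_{t\le1}\Big|y_t-x_0-\int_0^tf(y_\tau,\tau,x_0,b)\,d\tau\Big|.$$
A *sampler* uses the training set to assign a path $\hat x$ measurably to each $x_0\in\operatorname{supp}P_0$. It is *admissible* if all these paths satisfy $\operatorname{def}_{\hat f}(\hat x)\le n^{-2}$. We write $\hat P$ for the law of $\hat x_1$ under $x_0\sim P_0$.

### 3.2 Main Theorems

**The Approximation Bound.** The first theorem is a routine NTK statement. It transfers the later results to finite networks.

**Theorem 3.2.** *Let $\pi\in\mathcal C(B,R)$ and $\delta\in(0,1)$, and fix the training set. Put $Z=\max_i\max(|z_i|,|v_i|)$ and $\Gamma=\max\{N,d,Re^B,\lambda_0^{-1},\delta^{-1}\}$. Suppose that*
$$0<\kappa\le\Gamma^{-C},\qquad m\ge\kappa^{-20},\qquad \eta\le Z^{-2},\qquad t\ge CN(\eta\lambda_0)^{-1}\log\Gamma .$$
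*With probability at least $1-\delta$ over the initialization, the flow of the $t$-th iterate is admissible. So is its Euler polygon with at least $\Gamma^C$ equal steps.*

**The Stability Bound.**

**Theorem 3.3.** *Let $f\in\mathcal H^d$ and fix $x_0$ with $\rho\ge1$. Let $x,y$ be continuous paths with $|(x_\tau,\tau,x_0,b)|^2\le A\rho$ for all $\tau$. For every $\epsilon\in(0,1]$,*
$$\sup_\tau|x_\tau-y_\tau|\le\big(\operatorname{def}_f(x)+\operatorname{def}_f(y)+\epsilon\big)\exp\Big(C\|f\|\sqrt{A\log(e/\epsilon)}\Big).$$
*Conversely, for small $\epsilon$ there is an $f$ with $\|f\|\le1$ for which the constant path at $x_0=e_1$ has defect $\epsilon$, while the exact solution ends at distance at least $\epsilon\exp(c_d\sqrt{\log(1/\epsilon)})$ from $x_0$.*

**Remark 2.** A general $\frac12$-Hölder field need not have a unique flow. Here uniqueness follows by letting $\epsilon\to0$. The gain comes from time being an input: a typical neuron separates two nearby trajectories only briefly.

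**The Generalization Bound.** Recall $h$ from (1).

**Theorem 3.4.** *For $\pi\in\mathcal C(B,R)$, the straight path $x$ of a fresh pair satisfies*
$$\mathbb E\operatorname{def}_{\hat f}(x)\le\mathsf L\,\|f^*\|\,h^{d/2+1}.$$
*For $k=1$, the same bound holds for the velocity error $\mathbb E|\hat f(z_\tau)-(x_1-x_0)|$ at a uniform time.*

**The Sampling Bound.**

**Theorem 3.5.** *For $\pi\in\mathcal C(B,R)$, every admissible sampler satisfies*
$$\mathbb E\,W_1(\hat P,P_1)\le\mathbb E|\hat x_1-x_1|\le h^{d/2+1}\exp\big(CB^2\sqrt{R\log n}\big).$$

**Remark 3.** Since $h^{d/2+1}\le n^{-1/2}$, the error is at most $n^{-1/2+o(1)}$ uniformly in $d$, for fixed $B$ and $R$.

**The Lower Bounds.**

**Theorem 3.6 (Gradient descent).** *Let $n\ge n_0(d)$ and $1\le k\le n^{1/d}$. There is $\pi\in\mathcal C(1,3)$ such that, with probability at least $0.9$ over the training set, every admissible sampler has*
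$$W_1(\hat P,P_1)\ge h^{d/2+1}(\log n)^{-C_d}.$$

**Theorem 3.7 (All estimators).** *Let $n\ge n_0(d)$. Every possibly randomized estimator $\hat P$ that knows $P_0$ and observes $n$ pairs satisfies*
$$\sup_{\pi\in\mathcal C(1,3)}\mathbb E\,W_1(\hat P,P_1)\ge c_d\,n^{-1/2-1/d}(\log n)^{-1/2}.$$

**Remark 4.** Theorem 3.7 supplies the lower bound for $k\ge n^{1/d}$. For fixed $d$, $B\ge1$ and $R\ge3$, the worst-case error is therefore $n^{-s+o(1)}$, with $s$ as follows.

| Procedure | Exact exponent $s$ |
|---|---|
| Algorithm of [3], $k=1$ | $\frac12+\frac1{2(d+1)}$ |
| Gradient descent, $k=\lceil n^\beta\rceil$ | $\frac{d+2}{2}\min\{\frac{1+\beta}{d+1},\frac1d\}$ |
| Best possible estimator | $\frac12+\frac1d$ |

For $k=1$, the hard source has only $n^{d/(d+1)+o(1)}$ atoms. With probability tending to one, all of them are observed and a lookup table is exact. The network errs because it sees each path at too few times.

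## 4 Discussion

Under compatibility, the sampling exponent of [3] improves from $1/(2(d+2))$ to $(d+2)/(2(d+1))$, and no further without changing the algorithm. Reusing each pair at more times is enough to reach the minimax exponent. These results concern linear paths and the kernel regime, and the bias-free case requires a source bounded away from the origin. The upper and lower bounds differ by a factor $\exp(O(\sqrt{\log n}))$. Theorem 3.3 shows that a norm bound alone permits amplification of this size, but we do not know whether gradient descent incurs it. Our hard sources are finitely supported, so the exact exponent for a prescribed source, such as a Gaussian, remains open.

## References

1. Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
2. M. Albergo, E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
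3. Y. He, Q. Yin, Y. Cao, J. Fan, H. Liu. A theory on flow matching with neural networks. arXiv:2606.10089, 2026.
4. J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. TMLR, 2024.
5. Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.
6. K. Fukumizu, T. Suzuki, N. Isobe, K. Oko, M. Koyama. Flow matching achieves almost minimax optimal convergence. ICLR, 2025.
7. E. Anand, A. Wang, M. Soljačić. Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks. arXiv:2612.19301, 2026.
8. V. De Bortoli, G.-H. Liu, T. Chen, E. Theodorou, W. Nie. Augmented bridge matching. arXiv:2311.06978, 2023.
9. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
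10. S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
11. S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
12. J. Lai, M. Xu, R. Chen, Q. Lin. Generalization ability of wide neural networks on $\mathbb R$. Preprint, 2023.
13. A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.
14. H. Brezis, S. Wainger. A note on limiting cases of Sobolev embeddings and convolution inequalities. Comm. PDE, 1980.
15. E. Zuazua. Log-Lipschitz regularity and uniqueness of the flow for a field in $(W^{n/p+1,p}_{\rm loc}(\mathbb R^n))^n$. C. R. Math., 2002.
16. J. Moser. A sharp form of an inequality by N. Trudinger. Indiana Univ. Math. J., 1971.
17. G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.
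18. N. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik MGU, 1959.
19. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
20. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

## Appendix A. Gradient Descent Analysis

**Proof of Lemma 3.1.** The first claim holds because $f^*$ interpolates.

For the converse, use one infinite sequence of samples. The norm $\|\hat f\|$ is nondecreasing in $n$, so with positive probability it never exceeds $B$. Almost surely the sampled triples $(x_0,x_1,\tau)$ are dense in $\operatorname{supp}\pi\times[0,1]$. Take a realization with both properties. A weak limit point of the interpolants has norm at most $B$ and fits every sample. It is continuous by (2), so it satisfies Assumption 1. ∎

**Proof of Theorem 3.2.** Let $\mathsf P$ denote a power of $\Gamma$ whose exponent is absolute and independent of the constant $C$ in the statement.

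*Initialization.* A VC-subgraph class of index $v$ and envelope $F$ satisfies $\mathbb E\sup_g|(P_m-P)g|\lesssim\sqrt{v/m}\,\|F\|_{L^2}$ [19, Theorems 2.6.7 and 2.14.1]. Apply this to the entries of
$$a\,\sigma(w\cdot z),\qquad aa^\top\mathbf 1\{w\cdot z>0,\ w\cdot z'>0\},\qquad \mathbf 1\{|w\cdot z|\le m^{-1/4}\}.$$
These classes have index $O(D)$. Let $J_\theta(z)$ be the parameter Jacobian. By Markov's inequality, with probability at least $1-\delta$, the following hold at initialization for all unit $z,z'$:
$$|f_{\theta_0}(z)|\le\mathsf P\kappa,\qquad |J_{\theta_0}(z)J_{\theta_0}(z')^\top-K(z,z')I|\le\mathsf P\kappa,$$
$$\tfrac1m\#\{r:|w_r\cdot z|\le m^{-1/4}\}\le\mathsf P\kappa^4,\qquad \tfrac1m\textstyle\sum_r|a_r|^4\le\mathsf P .$$
In the second bound, the output layer contributes at most $\frac{\sqrt d}m\sum_r|w_r|^2\le\mathsf P\kappa^2$.

*Nearby parameters.* Let $|\theta-\theta_0|\le R_*:=4NZ^2/\lambda_0$, and note that $R_*\le\mathsf P$. At most $R_*^2\sqrt m$ neurons move by more than $m^{-1/4}$. At each unit $z$, the fraction of changed gates is therefore at most $\mathsf P\kappa^4$. By Cauchy–Schwarz,
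$$|J_\theta(z)-J_{\theta_0}(z)|^2\le\frac2m\sum_{r\text{ changed}}|a_r^{(0)}|^2+\frac{(d+2)R_*^2}{m}\le\mathsf P\kappa^2 .$$
Thus $|J_\theta(z)J_{\theta'}(z')^\top-K(z,z')I|\le\mathsf P\kappa|z||z'|$ for all $z,z'$ and all $\theta,\theta'$ in this ball. In particular, $J_\theta(z)$ has operator norm at most $|z|$.

*Training.* Let $e^t$ be the residual vector. If $\theta_t$ lies in the ball, the next step has length at most $2\eta Z|e^t|/\sqrt N$. If $\theta_{t+1}$ also lies there, integrating the Jacobian along the step gives
$$\Big|f_{\theta_{t+1}}(z)-f_{\theta_t}(z)+\frac{2\eta}N\sum_iK(z,z_i)e_i^t\Big|\le\eta\mathsf P\kappa|e^t||z|.\tag{3}$$
Since $\lambda_{\max}(H)\le NZ^2/2$, this implies $|e^{t+1}|\le(1-\eta\lambda_0/N)|e^t|$. Also $|e^0|\le2\sqrt NZ$. By induction the step lengths sum to at most $R_*$, and the iterates never leave the ball.

Summing (3) gives $|f_{\theta_t}(z)-g_t(z)|\le\mathsf P\kappa|z|$, where the coordinates of $g_t$ lie in the span of the $K(\cdot,z_i)$. The same is true of the coordinates of $\hat f$. On this span, the norm is at most $\lambda_0^{-1/2}$ times the Euclidean norm of the training values. For $C$ large, therefore,
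$$|f_{\theta_t}(z)-\hat f(z)|\le\mathsf P(\kappa+|e^t|)|z|\le\Gamma^{-6}|z| .$$

*Sampling.* We now have $|f_{\theta_t}(z)|\le B|z|$. Along the flow or the Euler polygon, the input has norm at most $(\sqrt2R+1)e^B\le3\Gamma$. The flow thus has defect at most $3\Gamma^{-5}\le n^{-2}/2$. By (2), using $S$ Euler steps adds at most $\mathsf PS^{-1/2}\le n^{-2}/2$. ∎

## Appendix B. Stability Analysis

The following lemma drives both the upper and the lower bounds.

**Lemma B.1.** *Let $\gamma_\tau=(x_\tau,\tau,x_0,b)$ be continuous, with $\rho\ge1$ and $|\gamma_\tau|^2\le A\rho$. Let $\tilde\gamma:[0,1]\to\mathbb R^D$ and $q:[0,1]\to[0,\infty)$ be bounded and measurable. For $\epsilon\in(0,1]$, put $\Delta_\tau=|\tilde\gamma_\tau-\gamma_\tau|+\epsilon$. Then*
$$\mathbb E_w\Big(\int_0^1q_\tau\,|\phi(\tilde\gamma_\tau)(w)-\phi(\gamma_\tau)(w)|\,d\tau\Big)^2\le CA\log(e/\epsilon)\int_0^1q_\tau^2\Delta_\tau^2\,d\tau.\tag{4}$$
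*Consequently, for $f\in\mathcal H^d$,*
$$\int_0^1q_\tau|f(\tilde\gamma_\tau)-f(\gamma_\tau)|\,d\tau\le C\|f\|\sqrt{A\log(e/\epsilon)}\ \|q\Delta\|_{L^2[0,1]}.\tag{5}$$

*Proof.* Put $e_\tau=\tilde\gamma_\tau-\gamma_\tau$ and $E_\tau=\{|w\cdot\gamma_\tau|\le|w\cdot e_\tau|\}$. The two gates agree outside $E_\tau$, so
$$|\phi(\tilde\gamma_\tau)(w)-\phi(\gamma_\tau)(w)|\le\Delta_\tau+\sqrt{A\rho}\,\mathbf 1_{E_\tau}.$$

Let $g=(g_1,g_2)$ be the components of $w$ along the time axis and along $(0,0,x_0,b)/\rho$. Let $w^\perp$ be the orthogonal remainder. Then
$$w\cdot\gamma_\tau=\tau g_1+\rho g_2+w^\perp\cdot\gamma_\tau .$$
Fix $\tau\ne s$ and condition on $w^\perp$. Put $Y=1+|w^\perp\cdot e_\tau|/\Delta_\tau+|w^\perp\cdot e_s|/\Delta_s$, so that $\mathbb EY^2\le9$.

On the annulus $j\le|g|<j+1$, the event $E_\tau$ confines $g$ to the strip
$$|\tau g_1+\rho g_2+w^\perp\cdot\gamma_\tau|\le(j+Y)\Delta_\tau .$$
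This strip meets the annulus in area at most $4(j+Y)^2\Delta_\tau/\rho$. It meets the corresponding strip for $s$ in area $4(j+Y)^2\Delta_\tau\Delta_s/(\rho|\tau-s|)$. The density of $g$ on the annulus is at most $e^{-j^2/2}$. Summing over $j\ge0$, averaging over $w^\perp$ and using $\Delta_s\ge\epsilon$, we get
$$\mathbb P(E_\tau\cap E_s)\le\frac{C\Delta_\tau\Delta_s}{\rho\max(\epsilon,|\tau-s|)}.$$

Every row integral of the kernel $1/\max(\epsilon,|\tau-s|)$ is at most $2\log(e/\epsilon)$. Schur's test and $A\ge1$ give (4). Cauchy–Schwarz in $w$ then gives (5). ∎

The examples require a way to construct fields of small norm. Choose a coordinate $z_*$ of $z$. When $z_*>0$, let $\bar z\in\mathbb R^{2d+1}$ consist of the other coordinates divided by $z_*$. Except in Remark 1, where $z_*=b$, we take $z_*=x_0^{(1)}$.

**Lemma B.2.** *Let $F\in C_c^\infty(\mathbb R^{2d+1})$ be supported in the ball of radius $R_0$ about the origin. There is $F^\uparrow\in\mathcal H^1$ with $F^\uparrow(z)=z_*F(\bar z)$ for $z_*>0$, and $\|F^\uparrow\|\le C_{d,R_0}\|F\|_{H^{d+1}}$. The last norm is the usual Sobolev norm.*

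*Proof.* Let $p=2d+1$, and let $\mathcal R_u(s)$ be the integral of $F$ over the hyperplane $\{u\cdot y=s\}$. Radon inversion in odd dimension gives, for a constant $c_p$,
$$F(y)=c_p\int_{S^{p-1}}\mathcal R_u^{(p-1)}(u\cdot y)\,du=c_p\iint\mathcal R_u^{(p)}(s)\,\mathbf 1\{u\cdot y>s\}\,ds\,du .$$
The integrand vanishes for $|s|>R_0$. By the Fourier slice theorem,
$$\iint|\mathcal R_u^{(p)}(s)|^2\,ds\,du=C_p\int|\xi|^{p+1}|\hat F(\xi)|^2d\xi\le C_p'\|F\|_{H^{d+1}}^2 .$$

Split $w=(w',w_*)$ according to the chosen coordinate, and set $(u,s)=(w',-w_*)/|w'|$. This pair has a continuous positive density $\mathsf q$ on $S^{p-1}\times\mathbb R$. For $z_*>0$, we have $w\cdot z>0$ exactly when $u\cdot\bar z>s$. Take $\Theta(w)z=c_pz_*\mathcal R_u^{(p)}(s)/\mathsf q(u,s)$. ∎

**Proof of Theorem 3.3.** Let $\gamma$ and $\tilde\gamma$ be the network inputs along $x$ and $y$. Put $\Delta_\tau=|x_\tau-y_\tau|+\epsilon$ and $L_\tau=|f(\tilde\gamma_\tau)-f(\gamma_\tau)|/\Delta_\tau$. Then
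$$\Delta_t\le\operatorname{def}_f(x)+\operatorname{def}_f(y)+\epsilon+\int_0^tL_\tau\Delta_\tau\,d\tau .$$
By (5) with $q=1/\Delta$, we have $\int_0^1L_\tau\,d\tau\le C\|f\|\sqrt{A\log(e/\epsilon)}$. Grönwall's inequality proves the upper bound.

For the converse, constants depend on $d$. Let $y\in\mathbb R^{2d}$ be the non-time coordinates of $\bar z$, centered at their values on the constant path. Thus $y^{(1)}=x^{(1)}-1$ when $x_0=e_1$. Take a smooth $\chi$ equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$, and set
$$G(y)=\sum_{j=0}^{J-1}y^{(1)}\chi(2^jy),\qquad J=\lfloor\tfrac12\log_2(1/\epsilon)\rfloor .$$
Derivatives of order $i$ of the $j$-th term have squared $L^2$ norm $O(2^{2j(i-1-d)})$. For $i\ge2$, they are supported on annuli with disjoint interiors. For $i\le1$, their norms are summable in $j$. Hence $\|G\|_{H^{d+1}}^2\le CJ$.

Let $F$ be $G$ times a fixed smooth time cutoff equal to $1$ on $[0,1]$. Put $f=(cJ^{-1/2}F^\uparrow+\epsilon x_0^{(1)})e_1$. Coordinate functions have norm at most $2$, since $z=2\mathbb E_w\phi(z)(w)$. So $\|f\|\le1$ for small $c$ and $\epsilon$.

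The constant path has defect $\epsilon$. With $L=c\sqrt J$, the exact solution has $y^{(1)}_\tau=\epsilon(e^{L\tau}-1)/L$ as long as this is at most $2^{-J}$. Since $2^{-J}\ge\sqrt\epsilon$, the formula holds up to $\tau=1$ for small $\epsilon$. ∎

## Appendix C. Generalization Analysis

We first show that a typical input is within about $h$ of a training input. We then bound the complexity of what remains after subtracting the feature of that neighbor.

By (2) at $\tau=0$, we have $|x_1-x_0|\le B\rho$. Lemma B.1 therefore applies to every true path with $A=6B^2R$.

**Lemma C.1.** *There is a measurable choice $\tilde z_\tau=\tilde z_\tau(x_0)$ among the inputs of the first $\lfloor n/2\rfloor$ pairs, depending on no other training data, such that $\mathbb E|z_\tau-\tilde z_\tau|^2\le\mathsf Lh^2$ for a fresh pair and a uniform time.*

*Proof.* Consider two pairs in $\operatorname{supp}\pi$ with $|x_0-x_0'|\le r$, where $0<r\le1$. Suppose that their displacements differ in norm by $u>r$. Their inputs stay within $3r$ of each other on $[0,r/u]$. Apply (5) to $f^*$ with $q=\mathbf 1_{[0,r/u]}$ and $\epsilon=r$:
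$$r\le CB\sqrt{A\log(e/r)}\;r\sqrt{r/u}.$$
Hence $u\le CB^2Ar\log(e/r)$, which also holds when $u\le r$. Use this with $r=\max(|x_0-x_0'|,h)$, or use boundedness if that number exceeds $1$. We obtain
$$|z_\tau-z'_{\tau'}|\le\mathsf L(s+h),\qquad s:=\max\{|x_0-x_0'|/(2R),\,|\tau-\tau'|\}\le1 .$$

Choose $\tilde z_\tau$ to minimize $s$. For $t\le1$, partition the ball of radius $R$ into at most $(3/t)^d$ cells of diameter at most $2Rt$. Suppose the cell of $x_0$ has mass $p$. Each training pair then supplies an input with $s\le t$ with probability at least $p\min(1,kt)/2$. Since $pe^{-\beta p}\le1/(e\beta)$, for $3h\le t\le1$ we get
$$\mathbb P(s>t)\le\frac{3(3/t)^d}{n\min(1,kt)}\le3(3h/t)^d\le27h^2/t^2 .$$
Integration gives $\mathbb Es^2\le Ch^2\log n$. ∎

**Proof of Theorem 3.4.** Put $\psi(x_0,\tau)=\phi(z_\tau)-\phi(\tilde z_\tau)$. Let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ equal intervals. Lemma C.1, together with (2) and with (4) for $q=\mathbf 1_I$ and $\epsilon=h$, gives
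$$\mathbb E\|\psi\|^2\le\mathsf Lh,\qquad \mathbb E\sum_{I\in\mathcal D_j}\Big\|\int_I\psi\,d\tau\Big\|^2\le\mathsf Lh^2 .\tag{6}$$
For $g$ in the unit ball of $L^2(w;\mathbb R^D)$, define
$$Q_j(g,x_0)=\Big(\sum_{I\in\mathcal D_j}\Big\langle g,\int_I\psi\,d\tau\Big\rangle^2\Big)^{1/2},\qquad Q(g,x_0)=\int_0^1|\langle g,\psi\rangle|\,d\tau .$$
Note that $Q_j\le Q$. Let $\bar P$ be the empirical measure of the remaining $n_2=\lceil n/2\rceil$ sources.

Maurer's inequality [20] states that, for $1$-Lipschitz functions $\Psi_i$, vector-valued maps $u_i$ and independent random signs $\varepsilon$,
$$\mathbb E\sup_g\sum_i\varepsilon_i\Psi_i(u_i(g))\le\sqrt2\,\mathbb E\sup_g\sum_{i,l}\varepsilon_{il}\,u_{il}(g).$$
Condition on the first half of the data, symmetrize, and apply this with $\Psi_i=|\cdot|$. By Cauchy–Schwarz and (6),
$$\mathbb E\sup_g(P_0-\bar P)Q_j(g,\cdot)\le\mathsf L\,h\,n^{-1/2}.\tag{7}$$
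Now condition also on the remaining sources. Their $n_2k$ times are independent, so the same argument gives
$$\mathbb E\sup_g\Big[\bar PQ(g,\cdot)-\frac1{n_2k}\sum_{i,l}|\langle g,\psi(x_{0,i},\tau_{il})\rangle|\Big]\le\mathsf L\sqrt{h/(nk)}.\tag{8}$$
By (1), both right sides are at most $\mathsf Lh^{d/2+1}$.

Suppose that $g\in\mathcal H^1$ has $\|g\|\le1$ and vanishes at every training input. Then $g(z_\tau)=\langle g,\psi\rangle$, and the double sum in (8) is zero. So $P_0Q_j(g,\cdot)$ is at most the sum of the suprema in (7) and (8).

Every interval $[0,t]$ is a union of at most one dyadic interval from each level $j\le\lceil2\log_2n\rceil$, and a remainder of length at most $n^{-2}$. Hence
$$\sup_t\Big|\int_0^tg(z_\tau)\,d\tau\Big|\le\sum_jQ_j(g,x_0)+\mathsf Ln^{-2}.$$
Since $h^{d/2+1}\ge1/n$, there is a function $U$ of the training set with $\mathbb EU\le\mathsf Lh^{d/2+1}$ such that
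$$\mathbb E_{x_0}\sup_t\Big|\int_0^tg(z_\tau)\,d\tau\Big|\le U\|g\|\tag{9}$$
for all scalar $g$ that vanish at the training inputs.

For vector-valued $g$, apply (9) to $\xi\cdot g$ and average over $\xi\sim N(0,I_d)$. We have $|y|=\sqrt{\pi/2}\,\mathbb E|\xi\cdot y|$ and $\mathbb E\|\xi\cdot g\|\le\|g\|$, so only a factor $\sqrt{\pi/2}$ is lost. Finally take $g=\hat f-f^*$. Since $\hat f$ is an orthogonal projection of $f^*$, we have $\|g\|\le\|f^*\|$. This proves the first claim.

For $k=1$, the remaining inputs are i.i.d., so (8) also holds with $P_0$ in place of $\bar P$. The same Gaussian averaging bounds the velocity error. ∎

## Appendix D. Sampling Analysis

**Proof of Theorem 3.5.** Start the true and generated paths at the same $x_0$. Theorem 3.3, with $\epsilon=n^{-2}$, $\|\hat f\|\le B$ and $A=6B^2R$, gives
$$|\hat x_1-x_1|\le\big(\operatorname{def}_{\hat f}(x)+2n^{-2}\big)\exp\big(CB^2\sqrt{R\log n}\big).$$
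Take expectations and apply Theorem 3.4. The factor $\mathsf L$ is absorbed by increasing $C$. ∎

## Appendix E. Proofs of Theorems 3.6 and 3.7

Constants in this appendix may depend on $d$.

### E.1 The hard instances

A bias-free network is homogeneous, so the paths must be separated in direction. At time zero they occupy only a $(d-1)$-dimensional set of directions. We use a small dilation to spread them out, and an algebraic point set that keeps them separated at all times.

**The source.** For a large integer $Q$, let $M=Q^{d-1}$ and $\ell=M^{-1/d}$. For $\nu\in\{1,\dots,Q\}^{d-1}$, set
$$y_\nu=\frac{\nu}{Q\sqrt d},\qquad r_\nu=1+\operatorname{frac}\Big(\sum_{j=1}^{d-1}\nu_j2^{j/d}\Big),\qquad p_\nu=r_\nu(1,y_\nu)\in\mathbb R^d .$$
These points satisfy $1\le\rho\le3$.

For $\nu\ne\nu'$, the number $r_\nu-r_{\nu'}$ is a nonzero algebraic integer in $\mathbb Q(2^{1/d})$. Its other $d-1$ conjugates are $O(|\nu-\nu'|)$, and its field norm is a nonzero integer. Therefore
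$$|r_\nu-r_{\nu'}|\,|y_\nu-y_{\nu'}|^{d-1}\ge c\ell^d,\qquad\text{and so}\qquad|p_\nu-p_{\nu'}|\ge c\ell.\tag{10}$$

Cut the box $[1,2]\times[0,1]^{d-1}$ of values $(r,y)$ into at most $M/2$ cubes of side $O(\ell)$. Pair points within each cube, leaving at most one per cube unpaired. This gives $J\ge M/4$ disjoint *twins* $(p_j,p_j')$ with $|p_j-p_j'|\le C\ell$. Let $P_0$ be uniform on these $2J$ points.

**The coupling.** Choose signs with $\varsigma(p_j)=-\varsigma(p_j')=\varsigma_j$. For $\alpha\in(0,1]$ and $a>0$, let $x_1=T(x_0)$, where
$$T(p)=(1+\alpha)p+a\,\varsigma(p)\,e_1 .$$
Write $\gamma_p(\tau)=((1+\alpha\tau)p,\tau,p,b)$ for the input path of the dilation alone. The dilation is generated by $f^\circ(z)=\alpha x_0$, which has norm at most $2\alpha\sqrt d$.

**Lemma E.1.** *If $a\le c\ell\alpha^{1/d}$, then for every choice of signs some $f^*\in\mathcal H^d$ fits all the paths, and*
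$$\|f^*\|\le2\alpha\sqrt d+Ca\,\ell^{-d/2-1}\alpha^{-1/d}\sqrt{\log Q},\tag{11}$$
$$\mathbb E\|\hat f\|^2\le C\alpha^2+Ca^2N\ell^{-1}\alpha^{-1/d}.\tag{12}$$

*Proof.* For $p=r(1,y)$, the chart of Lemma B.2 gives
$$\bar\gamma_p(\tau)=\big((1+\alpha\tau)(1,y),\ \tau/r,\ y,\ b/r\big).$$
This is a segment in the ball of radius $4$, traversed with speed in $[\frac12,2]$.

Let $S=|\bar\gamma_p(\tau)-\bar\gamma_{p'}(\tau')|$ with $p\ne p'$. Each of $|y-y'|$, $\alpha|\tau-\tau'|$ and $|\tau/r-\tau'/r'|$ is at most $S$. It follows that $\alpha\tau|r-r'|\le8S$, and (10) gives $S^d\ge c\alpha\tau\ell^d$. Also $S^d\ge|y-y'|^d\ge c\ell^d/Q$. By symmetry, for a small constant $c_0\le1/20$,
$$S\ge10\max\{\mu(\tau),\mu(\tau')\},\qquad \mu(\tau):=c_0\ell\,\big(\alpha(\tau+1/Q)\big)^{1/d}.\tag{13}$$
The function $\mu$ is increasing. It is $c_0$-Lipschitz because $\ell Q^{1-1/d}=1$.

Put $t_0=0$, $\mu_i=\mu(t_i)$ and $t_{i+1}=t_i+\mu_i/4$, and keep the indices with $t_i\le1$. Note that $\mu\le2\mu_i$ on $[t_i,t_{i+1}]$. Let $\chi_{p,i}$ be a rescaled fixed bump centered at $\bar\gamma_p(t_i)$, equal to $1$ within distance $\mu_i$ and to $0$ beyond distance $2\mu_i$. These bumps have three properties.

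- Bumps with different $p$ have disjoint supports, by (13).
- If two supports for the same $p$ meet, then $|t_i-t_j|\le4(\mu_i+\mu_j)$. Their radii are then comparable, and $|i-j|\le C$.
- For $\tau\in[t_i,t_{i+1}]\cap[0,1]$, the true path from $p$ has $\chi_{p,i}(\bar z_\tau)=1$. Indeed, its distance from the center is at most $\mu_i/2+a\tau$, and $a\tau\le\mu(\tau)/4\le\mu_i/2$ when $a\le c_0\ell\alpha^{1/d}/4$.

For a set $\mathcal S$ of indices $(p,i)$, define
$$F_{\mathcal S}=\sum_p\frac{a\,\varsigma(p)}{p^{(1)}}\Big(1-\prod_{i:(p,i)\in\mathcal S}(1-\chi_{p,i})\Big).$$
The field $f^\circ+F_{\mathcal S}^\uparrow e_1$ equals $T(p)-p$ on every piece of path indexed by $\mathcal S$. On the support of $\chi_{p,i}$, derivatives of $F_{\mathcal S}$ of order $j\le d+1$ are $O(a\mu_i^{-j})$. That support has volume $O(\mu_i^{2d+1})$. Lemma B.2 therefore gives
$$\|F_{\mathcal S}^\uparrow\|^2\le Ca^2\sum_{(p,i)\in\mathcal S}\mu_i^{-1}.$$

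If $\mathcal S$ contains all indices, the sum is at most $CM\int_0^2\mu^{-2}\le C\ell^{-d-2}\alpha^{-2/d}\log Q$. This proves (11).

If $\mathcal S$ indexes only the pieces that contain a training input, the field still interpolates the data. The expected sum is then at most $2N\int_0^1\mu^{-1}\le CN\ell^{-1}\alpha^{-1/d}$. Minimality of $\hat f$ proves (12). ∎

### E.2 Proof of Theorem 3.6

We choose the parameters so that fitting the data needs much less norm than fitting the paths. We then show that a field of such small norm cannot move the twins apart correctly.

**Parameters.** Here $h=N^{-1/(d+1)}$. Let $\omega=(\log n)^{-C_1}$, with $C_1$ chosen last. Take $Q$ such that $\omega^4h/2\le\ell\le\omega^4h$, and set
$$\alpha=\omega^{10d},\qquad a=\omega^{18}\ell^{d/2+1}.$$
For large $n$, every factor $\mathsf L$ below is at most a power of $\log n$ that does not depend on $C_1$. Also $n^{-2}\le\omega a$, and Lemma E.1 applies. Using $10d\ge2d+15$, we obtain
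$$\|f^*\|\le\mathsf L\omega^8\le1,\qquad \mathbb E\|\hat f\|^2\le C\omega^{4d+30}.$$
In particular, $\pi\in\mathcal C(1,3)$.

**Signs.** Put $\Xi_j=\int_0^1[\phi(\gamma_{p_j}(\tau))-\phi(\gamma_{p_j'}(\tau))]\,d\tau$. By (4) with $\epsilon=\ell$, we have $\|\Xi_j\|\le\mathsf L\ell$. Averaging over random signs shows that some choice satisfies
$$\frac1J\Big\|\sum_j\varsigma_j\Xi_j\Big\|\le\mathsf L\ell J^{-1/2}\le\mathsf L\ell^{d/2+1}.\tag{14}$$
Fix this choice. It does not depend on the training set.

**A likely event.** Let $g=\hat f-f^\circ$. By Markov's inequality and Theorem 3.4, with probability at least $0.9$,
$$\|\hat f\|+\|g\|\le C\omega^{2d+15},\qquad \mathbb E_{x_0}\operatorname{def}_{\hat f}(x)\le\mathsf L\omega^8h^{d/2+1}.$$
Work on this event and take any admissible sampler, with path $\hat x^p$ from $p$. Define
$$\Delta_p=\sup_\tau|\hat x^p_\tau-(1+\alpha\tau)p|+n^{-2},$$
and let $\bar\Delta$ be its average over $p$.

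Since $\|\hat f\|\sqrt{\log n}\le1$, the exponential factor in Theorem 3.3 with $\epsilon=n^{-2}$ is bounded. The true path is within $a$ of $(1+\alpha\tau)p$. Hence $\bar\Delta\le\mathsf L\omega^8h^{d/2+1}$. Using $h\le2\omega^{-4}\ell$ and $2d+15\ge19$, we get
$$\|g\|\,\big(\ell^{d/2+1}+\bar\Delta\big)\le\mathsf L\omega^{19}\ell^{d/2+1}=\mathsf L\omega a.\tag{15}$$

**Endpoints.** Let $u_p=\hat x_1^p-(1+\alpha)p$. Along any path with source $p$, the field $f^\circ$ equals $\alpha p$. Admissibility and (5) therefore give
$$\Big|u_p-\int_0^1g(\gamma_p(\tau))\,d\tau\Big|\le n^{-2}+\mathsf L\|g\|\Delta_p.\tag{16}$$

Call a twin *good* if both of its points have $\Delta_p\le c_1\ell$, for a small constant $c_1$. The fraction $\beta$ of other twins is at most $2\bar\Delta/(c_1\ell)=o(1)$. If $p$ belongs to a good twin, (10) shows that $T(p)$ is the point of $\operatorname{supp}P_1$ nearest to $\hat x_1^p$. The distance between them is
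$$|u_p-a\varsigma(p)e_1|\ge a-\varsigma(p)u_p^{(1)}.$$

Every transport plan must move each generated point to $\operatorname{supp}P_1$. Applying (16), then (14), then (15), we find
$$\begin{aligned}
W_1(\hat P,P_1)&\ge(1-\beta)a-\frac1{2J}\Big|\Big\langle g^{(1)},\sum_{j\text{ good}}\varsigma_j\Xi_j\Big\rangle\Big|-n^{-2}-\mathsf L\|g\|\bar\Delta\\
&\ge(1-\beta)a-n^{-2}-\mathsf L\|g\|\big(\ell^{d/2+1}+\beta\ell+\bar\Delta\big)\\
&\ge(1-\beta-\mathsf L\omega)\,a .
\end{aligned}$$
Take $C_1$ large and then $n$ large. The right side is at least $a/2\ge c\,\omega^{2d+22}h^{d/2+1}$, which proves the theorem. ∎

The final truncation in [3] projects onto a ball of at least twice the radius of the target's support. It leaves the good endpoints unchanged and cannot increase $|\hat x_1-x_1|$. Theorems 3.5 and 3.6 therefore also hold with that step included.

### E.3 Proof of Theorem 3.7

This is an Assouad-type argument. Take
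$$Q=\lceil(8n)^{1/(d-1)}\rceil,\qquad \alpha=\frac1{4\sqrt d},\qquad a=\frac{c\,\ell^{d/2+1}}{\sqrt{\log n}} .$$
Then $J\ge2n$ and $\ell\asymp n^{-1/d}$. For small $c$, (11) shows that every choice of signs gives a coupling in $\mathcal C(1,3)$.

Draw the signs $\varsigma_j$ independently and uniformly. Call a twin *unseen* if neither of its points is sampled. Each twin is unseen with probability $(1-1/J)^n\ge\frac12$. Given the data, the signs of unseen twins remain uniform. Summing over the points of unseen twins, define
$$\varphi(x)=\sum_p\varsigma(p)\Big[\big(a-|x-(1+\alpha)p-ae_1|\big)_+-\big(a-|x-(1+\alpha)p+ae_1|\big)_+\Big].$$

By (10), the supports of these tents have disjoint interiors, so $\varphi$ is $1$-Lipschitz. Given the data and the estimator's randomness, $\int\varphi\,d\hat P$ has mean zero. On the other hand, $\varphi(T(p))=a$ at every point of an unseen twin, and $\varphi(T(p))=0$ at every other source point. Thus
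$$\mathbb E\,W_1(\hat P,P_1)\ge\mathbb E\int\varphi\,d(P_1-\hat P)\ge a/2 .$$
Some fixed choice of signs attains at least this average. ∎
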